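# Learning Rational Stochastic Languages of Binary Trees from Variation Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicity tree automata can be learned in polynomial time with queries. When they compute a probability distribution, learning them from independent examples is at least as hard as learning noisy parity. We show that this obstacle can be removed without any query, provided that the positive examples come in groups. A group, called a variation set, consists of a random tree and polynomially many independent replacements for one of its subtrees. From such data, we learn every rational stochastic language of trees of arity at most two, conditioned on a size bound that holds with probability at least 1/2. The time is polynomial in the alphabet size, the number of states, the size bound and the inverse accuracy, and does not depend on any singular value. The hypothesis is not an automaton. It consists of a generator that is close to the target in total variation, and of a program that approximates the probability of most trees. To our knowledge, the result is new even for hidden Markov models.

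**Keywords:** multiplicity tree automata, rational stochastic tree languages, learning from positive examples, Hankel matrix.

## 1 Introduction

A stochastic tree language is *rational* when a multiplicity tree automaton with real, possibly negative, weights computes it. This class contains the distributions of parse trees of probabilistic grammars with latent variables and, as a unary case, those of hidden Markov models. Habrard and Oncina [HO06] showed that multiplicity tree automata are learnable from membership and equivalence queries, and Marušić and Worrell [MW15] refined the complexity analysis. The first of these papers ends by asking for efficient methods in other learning paradigms. It points to the inference of stochastic languages from examples, which had just been studied for strings [DEH06].

Rational stochastic tree languages are identifiable in the limit from examples [DH07]. Spectral methods [BHD10, CSC+14] give finite sample bounds, but these depend on singular values that can be exponentially small. Some restriction is needed, since small probabilistic automata already encode noisy parity [KMR+94, MR05]. For strings, Kakade et al. [KKMZ23] avoided this obstacle by letting the learner sample continuations of prefixes of its choice. Liu and Moitra [LM25] then proved that all distributions of low rank are learnable in this model. Like the algorithm of [HO06], their method fills in a part of the Hankel matrix. It does so by querying strings that the learner assembles from pieces of different examples.

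In this paper we show that the learner needs no control over the data. An example consists of a random tree, a random node in it, and $k$ subtrees drawn independently to fill the same context. We call it a *variation set*, a term borrowed from language acquisition, where it denotes successive utterances that share a part [KS96]. We prove that a polynomial value of $k$ makes all rational stochastic languages of binary trees learnable in polynomial time, up to a given bound on the size of the trees (Theorem 2). The learner receives no probability value and no counterexample. For strings, our theorem says that it suffices to observe many continuations of random prefixes (Corollary 1). This implies learnability with the conditional queries of [LM25].

A Hankel table cannot be filled from such data, because a subtree seen in one context may never be seen in another. We can only average a function over the subtrees found in one context. We therefore build, from the leaves upwards, a family of nonlinear test functions whose averages describe most columns of the Hankel matrix. Two problems arise at each node. The tests of the two children must be combined, and their number must then be reduced. Losing even a constant factor at each node would give an error exponential in the height. We perform both operations so that the errors, measured in relative entropy, merely add up.

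Several of our tools come from earlier work.

- Bases with bounded coefficients are the barycentric spanners of [AK08]. They are also used in [LM25], as is relative entropy to control the accumulation of errors.
- Correcting a predictor against tests comes from [TTV09, HKRR18], and using differences of losses as tests comes from [GHK+23].
- Our combination step imitates the optimality condition of the reverse information projection [LB99].
- The generator is a divide-and-conquer particle method [LJN+17]. A related bottom-up sparsification is used in [BCFM26].
- Trees of varying shape are handled with a universal tree in the style of [GKL+18].

Section 2 gives the definitions. Section 3 derives the properties that we need from the rank of the Hankel matrix. Section 4 presents the inference algorithm and its analysis.

## 2 Background

### 2.1 Rational Stochastic Tree Languages

Let $F=F_0\cup F_1\cup F_2$ be a ranked alphabet. The size $|t|$ of a tree is its number of nodes. A *context* is a tree with one hole, and $t\cdot c$ is the tree obtained by putting $t$ in the hole of $c$. A *stochastic tree language* is a probability distribution $P$ on trees. Its *Hankel matrix* has entries $P(t\cdot c)$.

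The rank of this matrix is the least number of states of a real multiplicity tree automaton computing $P$ [BL83, HO06]. We use automata only through this rank. We write $P_{\le n}$ for $P$ conditioned on $|t|\le n$.

### 2.2 Variation Sets

For a context $c$, let $P(c)=\sum_t P(t\cdot c)$. When $P(c)>0$, let $P(t\mid c)=P(t\cdot c)/P(c)$.

**Definition 1.** A *$k$-variation set* of $P$ is a tuple $(t,u,t_1,\dots,t_k)$ obtained as follows. The tree $t$ is drawn from $P$, and $u$ is a uniformly chosen node of $t$. The *variants* $t_1,\dots,t_k$ are drawn independently from $P(\cdot\mid c)$, where $c$ is the context of $u$ in $t$.

The learner receives independent variation sets. It may stop reading a tree that is too large.

### 2.3 Frames

Most of our work concerns trees of a fixed shape. A *frame* is a tree in which each internal node $v$ has two children, $v0$ and $v1$. Let $P$ be a distribution on the labellings of its leaves by an alphabet $\Gamma$. A node $v$ splits a labelling into an *inside* $z$, below $v$, and a *context* $c$. Their marginal laws are denoted by $P_v$ and $\kappa_v$.

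**Definition 2.** The distribution $P$ has *rank at most $r$* if $|\Gamma|\le r$ and, at every node, the matrix $(P(z,c))$ has rank at most $r$. A *$k$-group* at an internal node $v$ is obtained by drawing $c$ from $\kappa_v$ and then $k$ independent insides from $P(\cdot\mid c)$. The context is not revealed.

Groups at the root are ordinary samples. We never use groups at leaves.

Let $\mu_v=P_v$ if $v$ is internal, and let $\mu_v$ be uniform on $\Gamma$ if $v$ is a leaf. The normalized column of a context $c$ is
$$\rho_c(z)=P(z\mid c)/\mu_v(z).$$
These functions span a space $V_v$ of dimension at most $r$. For functions of an inside at $v$, the notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu_v)$, and $\|\cdot\|_1$ refers to $L^1(\mu_v)$.

At an internal node we write $z=(a,b)$, where $a$ and $b$ are the insides at $v0$ and $v1$. We put
$$\sigma_v(a,b)=\frac{P_v(a,b)}{\mu_{v0}(a)\mu_{v1}(b)},\qquad p(a,b,c)=\frac{P(a,b\mid c)}{\mu_{v0}(a)\mu_{v1}(b)}=\sigma_v(a,b)\rho_c(a,b).$$
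Norms of $\sigma_v$, of its estimates and of $p(\cdot,\cdot,c)$ refer to $\mu_{v0}\otimes\mu_{v1}$. The function $p$ is the density of $P$ with respect to $\pi=\mu_{v0}\otimes\mu_{v1}\otimes\kappa_v$. The contexts of $v0$ and $v1$ are the pairs $(b,c)$ and $(a,c)$. With $w(b,c)=P(b\mid c)/\mu_{v1}(b)$ and $w'(a,c)=P(a\mid c)/\mu_{v0}(a)$, we have
$$p(a,b,c)=w(b,c)\,\rho_{(b,c)}(a)=w'(a,c)\,\rho_{(a,c)}(b).\tag{1}$$
A product is understood to be zero when its first factor vanishes.

## 3 Hankel Matrix and Calibration

### 3.1 From Tree Languages to Frames

**Lemma 1.** *Let $P$ be a stochastic tree language of Hankel rank at most $d$, with $P(|t|\le n)\ge 1/2$. There are a frame with $O(n^3)$ nodes, an alphabet $\Gamma$ with $|\Gamma|\le|F|n^2+1$, and an injective coding of the trees of size at most $n$ by labellings, with the following properties.*

1. *Coding and decoding take polynomial time and do not depend on $P$.*
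2. *The image of $P_{\le n}$ has rank at most $d|\Gamma|+1$.*
3. *A $k'$-group at any internal node can be simulated from $k$-variation sets, with failure probability at most $\eta$. Both the required $k$ and the time are polynomial in $|F|,n,k',1/\eta$.*

*Proof.* Let $U_{-1}$ be a leaf. For $h\ge0$, the frame $U_h$ has a spine $y_0,x_1,y_1,\dots,x_{2^h},y_{2^h}$, from the leaf $y_0$ to the root. The children of $y_i$ are a *label leaf* and $x_i$. The children of $x_i$ are a *slot* and $y_{i-1}$. The slot is a copy of $U_{\min(\nu(i)+1,\,h-1)}$, where $\nu$ is the 2-adic valuation.

At most four slots have index $h-1$, and at most $2^{h-g}$ have index $g<h-1$. Hence
$$|U_h|\le 4\cdot2^h+4|U_{h-1}|+\sum_{0\le g<h-1}2^{h-g}|U_g|,$$
and $|U_h|\le10\cdot 8^h$ by induction. We use $h=\lceil\log_2n\rceil$.

The *type* of a node is its symbol together with the list of the sizes of its child subtrees. The alphabet $\Gamma$ consists of the types and a blank. To code a tree in $U_h$, follow the path that always enters the largest child, the leftmost in case of a tie. Consider a node on this path. Let $m$ be the size of its subtree and $m'$ that of its largest child subtree, with $m'=0$ for a leaf. Its *position* is the integer $i\in(m',m]$ of largest valuation.

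Write the type of the node on the label leaf of $y_i$. Code its other child, if any, in the slot of $x_i$. This child fits, since its size $m-m'-1$ is less than $2^{\nu(i)+1}$ and at most $2^{h-1}$. Unused leaves are blank. Positions increase strictly towards the root, so the tree can be decoded from the top. This proves 1.

Let $v$ be the node $x_i$ or $y_i$ of some spine. Let $u_v(t)$ be the node of $t$ with the largest position at most $i$ on this spine. If there is none, the inside at $v$ is blank, and the frame context determines $t$. Otherwise write $t=t'\cdot c$, where $t'$ is rooted at $u_v(t)$ and this node has type $\gamma$. Since positions depend only on sizes, we have the following facts.

- Whether a given node is $u_v(t)$ depends only on its context and its type.
- The inside at $v$ depends only on $t'$, and the frame context depends only on $(c,\gamma)$.
- The frame context determines $c$, by decoding from the top.

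The matrix at $v$ is thus a sum of $|\Gamma|$ or fewer matrices, one for each type, and of one row for the blank inside. Each of these matrices comes from a submatrix of the Hankel matrix by scaling, merging rows or columns, and padding with zeros. This proves 2.

For 3, let $u_v(t)$ be the root of $t$ in the blank case. Accept a variation set with probability $|t|/n$ if $|t|\le n$ and $u=u_v(t)$, and reject it otherwise. Acceptance has probability at least $1/(2n)$, and the accepted tree has law $P_{\le n}$. In the blank case, return blank insides. Otherwise, keep the variants $t_j$ such that $|t_j\cdot c|\le n$ and the code of $t_j\cdot c$ has the same context at $v$ as that of $t$. By the third fact, their insides are independent and have the required conditional law.

It remains to see that enough variants are kept. Every variant whose root has type $\gamma$ is kept. In any tree, at most $2n$ nodes have a context with fewer than $n$ symbols: either these nodes lie on one branch, or the tree has size less than $2n$. So $\sum_cP(c)\le2n$ over these contexts. Consequently, the type $\gamma$ has conditional probability less than $\zeta$ given $c$ with probability at most $4n|\Gamma|\zeta$. Take $\zeta=\eta/(8n|\Gamma|)$ and $k=O((k'+\log(1/\eta))/\zeta)$. ∎

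### 3.2 Consequences of a Finite Rank

Until Theorem 2, $P$ is a distribution of rank at most $r$ on a frame with $\ell\ge3$ nodes. For a context $c$ of a node, let $s(c)=\max_z\rho_c(z)$.

**Lemma 2.**

1. *Let $f_0,\dots,f_N$ be independent and identically distributed vectors in a space of dimension at most $r$. With probability at least $1-r/(N+1)$, we have $f_0=\sum_{j\ge1}\theta_jf_j$ with all $|\theta_j|\le1$.*
2. *At every node, $\mathbb E_c\|\rho_c\|^2\le\mathbb E_c\,s(c)\le r$.*
3. *At every internal node, $w(b,c)\le r\,s(c)$ and $\|p(\cdot,\cdot,c)\|\le r\,s(c)$.*

*Proof.* From a finite family of vectors, choose a basis of its span of largest volume. By Cramer's rule, every member has coordinates in $[-1,1]$ in this basis. Hence at most $r$ of the vectors $f_0,\dots,f_N$ fail to be such a combination of the others, and 1 follows by symmetry.

At a leaf, $s(c)\le|\Gamma|$. At an internal node, choose such a basis $P(\cdot\mid z_i)$ among the conditional laws of the context. Then
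$$\kappa_v(c)s(c)=\max_zP(c\mid z)\le\sum_iP(c\mid z_i).$$
Summing over $c$ gives $\mathbb E\,s(c)\le r$. Moreover $\|\rho_c\|^2\le s(c)\|\rho_c\|_1=s(c)$.

For 3, we have $p\le s(c)\sigma_v$ and $P_{v1}/\mu_{v1}\le r$. Averaging over $a$ gives the bound on $w$. The function $\sigma_v(\cdot,b)$ is $P_{v1}(b)/\mu_{v1}(b)$ times the conditional mean of $\rho_{(b,c)}$ given $b$. By Jensen's inequality and 2, $\|\sigma_v\|^2\le r\,\mathbb E_P\|\rho_{(b,c)}\|^2\le r^2$. ∎

### 3.3 Calibration

We fix an integer $M\ge\max(r,2)$, to be chosen later, and put
$$D=M^{111},\qquad \xi=M^{-55},\qquad\delta=M^{-22}.$$
We make no attempt to optimize exponents. Constants in $O(\cdot)$ are absolute. Expectations include the randomness of the learner and of its data.

A *test* is a function with values in $[-1,1]$. Given a probability measure $\mu$, a sequence of tests $\varphi_1,\varphi_2,\dots$ defines linear operators on $L^2(\mu)$ by
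$$A_0=0,\qquad A_jf=A_{j-1}f+\langle f-A_{j-1}f,\varphi_j\rangle\,\varphi_j .$$
A *rule* is a function $T(u,z)\in[-1,1]$ of a real number $u$ and a point $z$. For a function $g$, we write $T(g)$ for the test $z\mapsto T(g(z),z)$.

> **Algorithm 1: Calibrate**
>
> **input:** a measure $\mu$ and a source of independent, identically distributed draws. A draw consists of a function $f$ in a fixed space $V$ of dimension at most $r$, and of rules $T_1,\dots,T_m$, where $m\le2M^2$ is fixed.
>
> **output:** a sequence of tests and its operator $A$
>
> 1. Choose $J$ uniformly in $\{0,\dots,D-1\}$.
> 2. For $j=1,\dots,J$, make a new draw and choose $i$ uniformly. Let $\varphi_j$ be a test that is everywhere within $\xi$ of $T_i(A_{j-1}f)$.
> 3. Return $\varphi=(\varphi_1,\dots,\varphi_J)$ and $A=A_J$.

**Lemma 3.**

1. *For every $f$, we have $\|f-Af\|\le\|f\|$, and hence $\|Af\|\le2\|f\|$.*
2. *We have $Af=\varphi^{\mathsf T}B\,(\langle f,\varphi_j\rangle)_j$, where $B=(I+G)^{-1}$ and $G$ is the strictly lower triangular part of the Gram matrix of $\varphi$. The operator norm of $B$ is at most $2$.*
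3. *For a fresh draw and each $i$,*
$$\mathbb E\Big[\mathbf 1_{\|f\|\le M^{26}}\,\big|\langle f-Af,T_i(Af)\rangle\big|\Big]\le M^{-25}.$$

*Proof.* Let $R_j=I-A_j$. Since $\|\varphi_j\|\le1$,
$$\|R_jf\|^2\le\|R_{j-1}f\|^2-\langle R_{j-1}f,\varphi_j\rangle^2.\tag{2}$$
This gives 1.

The coefficients $\lambda_j=\langle R_{j-1}f,\varphi_j\rangle$ satisfy $(I+G)\lambda=(\langle f,\varphi_j\rangle)_j$. The Gram matrix is positive semidefinite, with diagonal entries at most $1$. Hence $x^{\mathsf T}(I+G)x\ge x^{\mathsf T}x/2$ for all $x$, which gives 2.

For 3, imagine that all $D$ rounds are run. Let $(e_k)$ be an orthonormal basis of $V$, and let $\gamma_j^2=\sum_k\langle R_{j-1}e_k,\varphi_j\rangle^2$. By (2), $\sum_j\gamma_j^2\le r$, however the tests were chosen. If the function $f$ of round $j$ has norm at most $M^{26}$, then the chosen rule satisfies
$$|\langle R_{j-1}f,T_i(A_{j-1}f)\rangle|\le M^{26}(\gamma_j+\xi).$$
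The draw and the index chosen in round $j$ are independent of $A_{j-1}$. Averaging over $j$, the expectation in 3 is therefore at most $mM^{26}(\sqrt{r/D}+\xi)\le4M^{-27}\le M^{-25}$. ∎

The number of tests does not depend on the complexity of the rules. This is what prevents it from growing from one node to the next.

## 4 Inference Algorithm

For a real number $u$, let $[u]$ be the nearest point of $[M^{-25},M^{25}]$, and let $\bar u$ be the nearest point of $[M^{-1},M^{13}]$. Let $\mathrm{ramp}(u)=\min(1,\max(0,M^{25}u))$.

The algorithm computes an operator $A_v$ at each node and an estimate $\hat\sigma_v$ at each internal node. At a leaf, $A_v$ is the identity. The *loss* of a node is
$$L_v=\mathbb E_P\log\frac{\rho_c(z)}{[A_v\rho_c(z)]}.$$
At every node we shall maintain
$$\mathbb E_c\big\|[A_v\rho_c]-A_v\rho_c\big\|_1\le\delta,\qquad \mathbb E_c\Big|\,\big\|[A_v\rho_c]\big\|_1-1\Big|\le\delta.\tag{3}$$
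At a leaf, (3) holds and $L_v\le0$.

The next two algorithms are stated in terms of the exact functions $\rho_c$ and $p$. Lemma 6 shows how to run them on groups.

> **Algorithm 2: Join$(v)$**
>
> **input:** the operators $A_{v0}$ and $A_{v1}$
>
> **output:** an approximation $q$ of $p$
>
> 1. If $v0$ is a leaf, let the functions $\psi_j$ be $|\Gamma|$ times the indicators of the letters. Otherwise, draw $M^2$ contexts $c_j$ of $v0$, and let $\psi_j$ be everywhere within $\xi$ of $A_{v0}\rho_{c_j}$.
> 2. Let $\chi(a)=1$ if $\sum_j|\psi_j(a)|\le M^4$, and $\chi(a)=0$ otherwise.
> 3. Put $\alpha_{b,c}(a)=(A_{v1}\,p(a,\cdot,c))(b)$. Run Calibrate with the measure $\mu_{v0}$ and the source $\alpha_{b,c}$, where $b\sim\mu_{v1}$ and $c\sim\kappa_v$ are independent. Use the rules $\mathrm{ramp}(u)$ and $\chi(a)\psi_j(a)/(M^5\bar u)$ for all $j$. Call the result $A'$.
> 4. Put $q(a,b,c)=(A'\alpha_{b,c})(a)$.

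The function $\alpha_{b,c}$ is a linear combination of the functions $p(\cdot,b',c)$. It therefore lies in $V_{v0}$, as Calibrate requires.

> **Algorithm 3: Compress$(v)$**
>
> **input:** the function $q$
>
> **output:** the estimate $\hat\sigma_v$ and the operator $A_v$
>
> 1. Draw $M^{30}$ contexts of $v$. Let $\hat\sigma_v$ take values in $[M^{-1},M^{13}]$ and be everywhere within $\xi$ of the average of $\bar q(\cdot,\cdot,c)$ over these contexts.
> 2. Put $g_c(z)=\bar q(z,c)/\hat\sigma_v(z)$.
> 3. Run Calibrate with the measure $\mu_v$ and the source $\rho_c$, where $c\sim\kappa_v$. Use the rules $1$, $\mathrm{ramp}(-u)$ and $\log(g_c(z)/[u])/(39\log M)$. Call the result $A_v$.

The following lemma is the central step. Both losses appear in it with coefficient one.

**Lemma 4.** *If (3) holds at $v0$ and $v1$, then*
$$\mathbb E_\pi\,\bar q\le1+O(1/M),\qquad \mathbb E_P\log(p/\bar q)\le L_{v0}+L_{v1}+O(\log M/M).$$

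*Proof.* Write $\alpha(a,b,c)=\alpha_{b,c}(a)$. The two children provide two nonnegative approximations of $p$:
$$\alpha^*=w'(a,c)\,[A_{v1}\rho_{(a,c)}(b)],\qquad \beta^*=w(b,c)\,[A_{v0}\rho_{(b,c)}(a)].$$
By (1), (3) and the definition of the loss,
$$\mathbb E_\pi|\alpha^*-\alpha|\le\delta,\qquad \mathbb E_\pi\alpha^*\le1+\delta,\qquad\mathbb E_\pi\beta^*\le1+\delta,\tag{4}$$
$$\mathbb E_P\log(p/\alpha^*)=L_{v1},\qquad \mathbb E_P\log(p/\beta^*)=L_{v0}.\tag{5}$$
By Lemmas 2 and 3, for each $c$,
$$\mathbb E_{b\sim\mu_{v1}}\|\alpha_{b,c}\|^2\le4r^2s(c)^2.\tag{6}$$

*The mass of $\bar q$.* By (6), $\mathbb E_\pi\|\alpha_{b,c}\|\le2M^2$. The pairs with $\|\alpha_{b,c}\|>M^{26}$ thus contribute at most $2M^{-24}M^{13}$ to $\mathbb E_\pi\bar q$. For the other pairs, we use
$$\bar q\le q\,\mathrm{ramp}(q)+2/M,\qquad \alpha\,\mathrm{ramp}(q)\le\alpha^*+|\alpha^*-\alpha|.$$
Lemma 3, applied to the rule $\mathrm{ramp}$, and (4) give the first inequality.

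*Good triples.* Call a pair $(b,c)$ with $w(b,c)>0$ *good* if it satisfies three conditions:

- $s(c)\le M^2$, so that $w(b,c)\le M^3$;
- $\|\alpha_{b,c}\|\le M^5$;
- for some $\theta_j\in[-1,1]$, the function $\sum_j\theta_j\psi_j$ is everywhere within $M^2\xi$ of $A_{v0}\rho_{(b,c)}$.

Let $\mathcal G$ be the set of triples such that $(b,c)$ is good and $\chi(a)=1$.

Under $P$, the first condition fails with probability at most $1/M$. The pair $(b,c)$ has density $w$ with respect to $\mu_{v1}\otimes\kappa_v$. So, by (6), the first condition holds and the second fails with probability at most $M^3\cdot4M^6/M^{10}=4/M$.

If $v0$ is a leaf, the third condition always holds and $\chi=1$. Otherwise, the third condition fails with probability at most $1/M$, by Lemma 2. In that case we also have $\mathbb E\sum_j\|\psi_j\|_1\le3M^3$, so $\chi(a)=0$ with probability at most $3/M$. Altogether, $\mathcal G$ fails with probability at most $9/M$.

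For a good pair, put $\beta=w\sum_j\theta_j\psi_j$. On $\mathcal G$ we have $|\beta|\le M^7$ and $\beta^*\le2M^7$. By (3), $\mathbb E_\pi\mathbf 1_{\mathcal G}|\beta^*-\beta|\le2\delta$. Hence
$$\mathbb E_\pi\mathbf 1_{\mathcal G}(\beta^*-\beta)^2\le6M^7\delta.\tag{7}$$

*The main estimate.* We claim that
$$\mathbb E_\pi\big[\mathbf 1_{\mathcal G}\,\alpha^*\beta^*/\bar q\big]\le1+O(1/M).\tag{8}$$
Write
$$\frac{\alpha^*\beta^*}{\bar q}=\frac{(\alpha^*-\alpha)\beta^*}{\bar q}+\frac{(\alpha-q)(\beta^*-\beta)}{\bar q}+\frac{(\alpha-q)\beta}{\bar q}+\frac{q\beta^*}{\bar q},$$
and integrate each term over $\mathcal G$.

- The first term gives at most $2M^8\delta$, by (4).
- For a good pair, $\|\alpha_{b,c}-A'\alpha_{b,c}\|\le M^5$. By the Cauchy–Schwarz inequality and (7), the second term gives at most $M^6\sqrt{6M^7\delta}=O(1/M)$.
- For a good pair, $\chi\beta/\bar q$ is a combination of at most $M^2$ of the tests $\chi\psi_j/(M^5\bar q)$, with coefficients of absolute value at most $M^8$. By Lemma 3, the third term gives at most $M^{10}M^{-25}$.
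- We have $q/\bar q\le1+|q|/M^{13}$, and $\|A'\alpha_{b,c}\|\le2M^5$ for a good pair. The fourth term gives at most $\mathbb E_\pi\beta^*+4/M\le1+\delta+4/M$.

This proves (8).

*The loss.* Let $Y=\beta^*/\bar q$ on $\mathcal G$, and $Y=1/M$ elsewhere. From $\log x\le x-1$, (4), (5) and (8), we get
$$\mathbb E_P\log Y=L_{v1}+\mathbb E_P\log\frac{\alpha^*Y}{p}\le L_{v1}+\mathbb E_\pi[\alpha^*Y]-1\le L_{v1}+O(1/M).$$
Outside $\mathcal G$, we have $\beta^*/(\bar qY)\le M^{28}s(c)$. The logarithm of this bound is at most $30\log M+s(c)/M^2$. Therefore
$$\mathbb E_P\log(\beta^*/\bar q)\le\mathbb E_P\log Y+O(\log M/M).$$
Adding $\mathbb E_P\log(p/\beta^*)=L_{v0}$ ends the proof. ∎

**Lemma 5.** *If (3) holds at $v0$ and $v1$, then it holds at $v$. Moreover, both $L_v$ and $\mathbb E\|\sqrt{\sigma_v}-\sqrt{\hat\sigma_v}\|^2$ are at most $L_{v0}+L_{v1}+O(\log M/M)$.*

*Proof.* Put $u_c=A_v\rho_c$. Since $\mathbb E\|\rho_c\|^2\le M$, we have $\mathbb E[\|\rho_c\|\mathbf 1_{\|\rho_c\|>M^{26}}]\le M^{-25}$. By Lemma 3, each of the three rules therefore satisfies
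$$\mathbb E\,|\langle\rho_c-u_c,T(u_c)\rangle|\le2M^{-25}.\tag{9}$$

As $\rho_c\ge0$, the rule $\mathrm{ramp}(-u)$ shows that the negative part of $u_c$ has expected $L^1$ norm at most $3M^{-25}$. The part of $u_c$ above $M^{25}$ has expected $L^1$ norm at most $\mathbb E\|u_c\|^2/(4M^{25})\le M^{-24}$. Thus $\mathbb E\|[u_c]-u_c\|_1\le3M^{-24}$. The constant rule gives $\mathbb E|\langle u_c,1\rangle-1|\le2M^{-25}$. These two bounds imply (3).

Let $\sigma^*(z)$ be the exact mean of $\bar q(z,c)$ over $c\sim\kappa_v$. For every $z$, a variance bound gives $\mathbb E|\hat\sigma_v(z)-\sigma^*(z)|\le2M^{-2}$. With Lemma 4 and $\hat\sigma_v\ge1/M$, this yields
$$\mathbb E\|\hat\sigma_v\|_1\le1+O(1/M),\qquad \mathbb E\|g_c\|_1=\mathbb E_{z\sim P_v}\frac{\sigma^*(z)}{\hat\sigma_v(z)}\le1+\frac2M.\tag{10}$$
Now
$$\mathbb E_P\log\frac p{\bar q}=\mathbb E_P\log\frac{\sigma_v}{\hat\sigma_v}+\mathbb E_P\log\frac{\rho_c}{g_c}.$$
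By (10) and $\log x\ge1-1/x$, each term on the right is at least $-O(1/M)$. By Lemma 4, each is then at most $L_{v0}+L_{v1}+O(\log M/M)$. The claim about $\hat\sigma_v$ follows from (10) and the inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$.

Finally, the third rule in (9), followed by (3) and (10), gives
$$\begin{aligned}
L_v-\mathbb E_P\log\frac{\rho_c}{g_c}&=\mathbb E\Big\langle\rho_c,\log\frac{g_c}{[u_c]}\Big\rangle\le\mathbb E\Big\langle[u_c],\log\frac{g_c}{[u_c]}\Big\rangle+O(\delta\log M)\\
&\le\mathbb E\|g_c\|_1-\mathbb E\|[u_c]\|_1+O(\delta\log M)\le O(1/M).\qquad∎
\end{aligned}$$

**Lemma 6.** *Join and Compress can be run at all internal nodes, from the leaves to the root, using only groups. The group size and the time are polynomial in $M$ and $\ell$, and the failure probability is at most $1/M$. Each $\hat\sigma_v$ can then be evaluated in polynomial time without further data.*

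*Proof.* To draw a context, we draw a group. For a test $\varphi$ that is already constructed, $\langle\rho_c,\varphi\rangle=\mathbb E[\varphi(z)\mid c]$ is estimated by an average over the group. Gram matrices are estimated from fresh samples of $\mu_v$. By Lemma 3, this gives the functions $A\rho_c$.

Let $\varphi',B'$ be the tests and the matrix of $A'$, and let $\varphi,B$ be those of $A_{v1}$. If $v1$ is a leaf, take for $\varphi$ the indicators of the letters and take $B=|\Gamma|I$. Then
$$q(a,b,c)=\varphi'(a)^{\mathsf T}B'\,C_c\,B^{\mathsf T}\varphi(b),\qquad C_c=\mathbb E\big[\varphi'(a)\varphi(b)^{\mathsf T}\bigm|c\big].$$
The matrix $C_c$ is estimated from one group at $v$. The same formula applies in each round of the construction of $A'$.

All these matrices have dimensions and norms polynomial in $M$. The matrices being inverted have inverses of norm at most $2$. The rules are Lipschitz in $u$ and $q$, with constants polynomial in $M$. Hence there is an absolute constant $K$ such that estimates within $M^{-K}$ give every required function within $\xi/2$. We round the computed values to $O(\log M)$ bits, within their prescribed ranges. Each test is *defined* by the resulting program, so these numerical errors do not pass from one node to the next.

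Each average concerns a function that was fixed before its sample was drawn. By Hoeffding's inequality, polynomial samples make all estimates accurate, except with total probability $1/M$. Formally, Lemmas 3 to 5 apply to the run in which every inaccurate estimate is replaced by an accurate one. That run agrees with the real run except with probability $1/M$.

To evaluate the functions of $v$ on $(a,b)$, first evaluate all tests of $v0$ on $a$ and all tests of $v1$ on $b$. Then evaluate the functions of $v$ in the order of their construction. Each node is visited once, at a cost polynomial in $M$. ∎

It remains to turn the estimates $\hat\sigma_v$ into a generator.

> **Algorithm 4: Generate**
>
> **input:** the functions $\hat\sigma_v$ and an integer $N$
>
> **output:** a labelling of the frame
>
> 1. Give each leaf the list of all letters of $\Gamma$.
> 2. Treat the internal nodes from the leaves upwards. At $v$, form all pairs $(a,b)$ of entries from the lists of the two children. Draw $N$ of these pairs independently, with probabilities proportional to $\hat\sigma_v(a,b)$. They form the list of $v$.
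> 3. Return the first entry in the list of the root.

**Lemma 7.** *Fix the functions $\hat\sigma_v$, and let $e=\sum_v\|\hat\sigma_v-\sigma_v\|_1$. The law of the output of Generate is within $3\ell^2\sqrt{r/N}+2Ne$ of $P$ in total variation.*

*Proof.* Consider first the ideal run, which uses $\sigma_v$. We attach a random measure $Q_v$ to each node. At a leaf, $Q_v=\mu_v$. At an internal node, let
$$\tilde Q(a,b)=Q_{v0}(a)Q_{v1}(b)\sigma_v(a,b),$$
and let $W_v$ be its mass. The measure $Q_v$ gives weight $W_v/N$ to each entry in the list of $v$. If $W_v=0$, the list is arbitrary. The measures of two siblings are independent, so $\mathbb E\,Q_v=\mu_v$ by induction.

Write $Q(f)=\sum_zQ(z)f(z)$. Let $\Delta_v=\mathbb E|Q_v(\rho_c)-1|$, where $c\sim\kappa_v$ is independent of the run. It is zero at a leaf. At an internal node,
$$\tilde Q(\rho_c)=\sum_{a,b}Q_{v0}(a)Q_{v1}(b)\,p(a,b,c).$$
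Replace $Q_{v0}$ by $\mu_{v0}$, and then $Q_{v1}$ by $\mu_{v1}$. The sum becomes $1$. By (1), independence and $\mathbb E\,Q_{v1}=\mu_{v1}$, the two replacements cost at most $\Delta_{v0}$ and $\Delta_{v1}$ in expected absolute value.

Given $\tilde Q$ and $c$, the variable $Q_v(\rho_c)$ has mean $\tilde Q(\rho_c)$ and variance at most $W_v\,s(c)\,\tilde Q(\rho_c)/N$. The mean of $\tilde Q(\rho_c)$ over $c$ is $W_v$, and $\mathbb E\,W_v=1$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\Delta_v\le\Delta_{v0}+\Delta_{v1}+\sqrt{r/N}.$$
Hence $\mathbb E|W_v-1|\le\Delta_v\le\Delta$, where $\Delta=\ell\sqrt{r/N}$. At the root, $P(S)=\mathbb E[W_v\mathbf 1_{\text{output}\in S}]$ for every set $S$. The ideal output is therefore within $\Delta$ of $P$.

Now couple the real run with the ideal one. The probability that some $W_v$ is below $1/2$ is at most $2\ell\Delta$. Suppose that the lists of the children of $v$ agree in the two runs and that $W_v\ge1/2$. Then each draw at $v$ can be coupled so as to differ with probability at most
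$$2\sum_{a,b}Q_{v0}(a)Q_{v1}(b)\,|\hat\sigma_v(a,b)-\sigma_v(a,b)|.$$
The expectation of this quantity is $2\|\hat\sigma_v-\sigma_v\|_1$. A union bound over the nodes and the draws ends the proof. ∎

**Definition 3.** An *$\varepsilon$-hypothesis* for a distribution $P$ is a pair of programs. The first is a generator whose law is within $\varepsilon$ of $P$ in total variation. The second computes a function $\hat P$ such that $|\hat P(x)-P(x)|\le\varepsilon P(x)$ with probability at least $1-\varepsilon$ over $x\sim P$.

**Theorem 1.** *Let $P$ have rank at most $r$ on a known frame with $\ell$ nodes. Given $r$, $\varepsilon\in(0,1)$ and independent $k$-groups at each internal node, one can compute an $\varepsilon$-hypothesis for $P$ with probability at least $1-\varepsilon$. The required $k$, the number of groups, the learning time and the running times of both programs are polynomial in $r$, $\ell$ and $1/\varepsilon$.*

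*Proof.* Run Join and Compress from the leaves to the root. By Lemma 5 and induction, every $L_v$ and every $\mathbb E\|\sqrt{\sigma_v}-\sqrt{\hat\sigma_v}\|^2$ is at most $O(\ell\log M/M)$. By the Cauchy–Schwarz inequality and (10),
$$\mathbb E\,e=O\big(\ell\sqrt{\ell\log M/M}\big).$$

Take $N=\lceil36\ell^4r/\varepsilon^2\rceil$. Then take $M\ge\max(r,2/\varepsilon)$, of polynomial size, such that $\mathbb E\,e\le\varepsilon^2/(8N)$. By Markov's inequality and Lemma 6, we have $e\le\varepsilon/(4N)$ with probability at least $1-\varepsilon$. In that case, Lemma 7 gives the generator.

For the second program, let $\ell_0$ be the number of leaves. On the support of $P$, the definition of $\sigma_v$ telescopes to $P=|\Gamma|^{-\ell_0}\prod_v\sigma_v$. Put $\hat P=|\Gamma|^{-\ell_0}\prod_v\hat\sigma_v$. The $P$-probability that some ratio $\hat\sigma_v/\sigma_v$ differs from $1$ by more than $\varepsilon/(2\ell)$ is at most $2\ell e/\varepsilon\le\varepsilon$. Outside this event, the product of the ratios is within $\varepsilon$ of $1$. ∎

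**Theorem 2.** *Let $F$ have arities at most two. Let $P$ be a stochastic tree language over $F$, computed by a real multiplicity tree automaton with at most $d$ states, and suppose that $P(|t|\le n)\ge1/2$. Given $d$, $n$, $\varepsilon\in(0,1)$ and independent $k$-variation sets of $P$, one can compute an $\varepsilon$-hypothesis for $P_{\le n}$ with probability at least $1-\varepsilon$. The required $k$, the number of variation sets, the learning time and the running times of both programs are polynomial in $|F|$, $d$, $n$ and $1/\varepsilon$.*

*Proof.* Apply Theorem 1, with accuracy $\varepsilon/2$, to the coded distribution of Lemma 1. Simulate its groups with a total failure probability of at most $\varepsilon/2$. The second program is applied to the code of its input. The generator decodes its output, and returns a fixed tree if the labelling is not a code. This cannot increase the total variation distance. ∎

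If the expected size of a tree is at most $m$, we may take $n=\lceil2m/\varepsilon\rceil$. The generator is then within $2\varepsilon$ of $P$ itself.

**Corollary 1.** *Let $P$ be a distribution on $\Sigma^n$ whose matrix of prefixes against suffixes has rank at most $d$ at every position. This includes the output of any hidden Markov model with $d$ states. Suppose that each example consists of $k$ independent continuations of one prefix, cut at a uniformly chosen position from a string drawn from $P$. Then an $\varepsilon$-hypothesis for $P$ can be computed with probability at least $1-\varepsilon$, with $k$ and the time polynomial in $|\Sigma|$, $d$, $n$ and $1/\varepsilon$.*

*Proof.* Use the frame whose internal nodes correspond to the suffixes of length at least two. The rank is at most $\max(d,|\Sigma|)$, and the examples, sorted by position, are its groups. Theorem 1 applies. ∎

## 5 Conclusion

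We have shown that rational stochastic languages of binary trees can be learned in polynomial time, up to a size bound, from positive examples that come in sufficiently large variation sets. The rank of the Hankel matrix is the only structural assumption, as it is in exact learning. Here it bounds the number of tests needed at a node, and the learner never has to request an entry of the matrix.

The degrees of our polynomials are very large, and the hypothesis is a program rather than an automaton. Trees of larger arity are covered through a binary encoding only when the variation sets are those of the encoded trees. The main open question is the number of variants. With $k=0$, the problem contains noisy parity, while a polynomial $k$ suffices. We do not know whether a constant $k$, or even a single variant, is enough.
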